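\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\rerr}{\mathrm{err}^{\Delta}_{\mathcal{D}}}
\newcommand{\opt}{\mathsf{OPT}_{\Delta}}
\newcommand{\optz}{\mathsf{OPT}_{0}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\clip}{\mathrm{clip}}
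\newcommand{\eps}{\varepsilon}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\deb}{\bm{\delta}}

\title{\huge Sharp Guarantees for Adversarial Training\\ of Halfspaces with Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adversarial training of homogeneous halfspaces when the labels are arbitrary. Let $\opt$ be the least robust error of a halfspace against a perturbation set $\Delta$, and let $\optz\le\opt$ be the least standard error. For $\ell_\infty$ perturbations, Zou, Frei and Gu (2021) bounded the robust error of adversarial training with a sigmoidal loss by $O(d^{1/4}\opt)$, provided that the radius and the noise are polynomially small in the dimension $d$. We show that a variant of their algorithm, with the same loss, reaches $O(\opt)+\eps$ for every norm, every radius and every noise level. Under their conditions, the factor $O(d^{1/4})$ becomes $1+O(d^{-1/4})$. Running the algorithm twice, the second time on pseudo-labels, gives robust error $\opt+O(\optz+\opt^2)+\eps$ in polynomial time. These results hold for all isotropic log-concave marginals, among others. Finally, we prove that both terms of the excess error are necessary, in every norm, for efficient statistical query algorithms that return a halfspace.
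\end{abstract}

\section{Introduction}

A classifier with high test accuracy may fail on almost every input once an adversary is allowed to move that input slightly \citep{szegedy}. The usual remedy is \emph{adversarial training} \citep{goodfellow,madry}, in which each gradient step is taken at a perturbed example chosen to hurt the current model. We ask how close this procedure comes to the best possible robust error, in the basic case of linear classifiers and noisy labels.

Let $\cD$ be a distribution on $\R^d\times\{\pm1\}$ with marginal $\cD_x$. A \emph{perturbation set} is a compact set $\Delta\subset\R^d$ with $\mathbf 0\in\Delta=-\Delta$. Its support function and its Euclidean radius are
\[
h(\wb)=\max_{\deb\in\Delta}\wb^\top\deb,\qquad D=\max_{\deb\in\Delta}\|\deb\|_2 .
\]
For the $\ell_p$ ball of radius $r$ we have $h(\wb)=r\|\wb\|_q$, where $1/p+1/q=1$. The robust error of the halfspace $\xb\mapsto\sgn(\wb^\top\xb)$ is
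\[
\rerr(\wb)=\PP\big[\exists\,\deb\in\Delta:\ y\wb^\top(\xb+\deb)\le0\big]=\PP\big[y\wb^\top\xb\le h(\wb)\big].
\]
The standard error $\err_\cD(\wb)$ is the case $\Delta=\{\mathbf 0\}$. We assume nothing about the labels, and we compare with
\[
\opt=\min_{\|\wb\|_2=1}\rerr(\wb),\qquad \optz=\min_{\|\wb\|_2=1}\err_\cD(\wb)\le\opt .
\]

\citet{zou} gave the first guarantees for adversarial training in this setting. Their main theorem concerns a sigmoidal loss and $\ell_p$ balls with $p\ge2$. If the optimal robust halfspace $\wb^*$ and the radius satisfy
\begin{equation}\label{eq:zfg}
\err_\cD(\wb^*)=O\big(rd^{\frac2p-1}\big),\qquad r=O\big(d^{\frac3{2p}-\frac34}\big),
\end{equation}
it gives robust error $O\big(d^{\frac14-\frac1{2p}}(\|\wb^*\|_2/\|\wb^*\|_q)^{1/2}\opt\big)$. For $p=\infty$, the approximation factor is an unspecified constant at best and $O(d^{1/4})$ at worst, and the noise rate has to be $O(d^{-7/4})$.

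Outside the Euclidean case, the problem is not solved by fitting the labels well. Take Gaussian inputs, noiseless labels given by $\ub=\eb_1+d^{-3/4}(1,\dots,1)$, and the $\ell_\infty$ ball of radius $d^{-1/4}$. Then $\ub$ has constant robust error, whereas $\eb_1$ has robust error $O(d^{-1/4})$.

Our contributions are the following.
\begin{enumerate}
\item Adversarial training with the sigmoidal loss reaches robust error $O(\opt)+\eps$ for every perturbation set (Theorem~\ref{thm:constant} and Corollary~\ref{cor:tuned}). The constant does not depend on $d$ or $\Delta$, and neither condition in \eqref{eq:zfg} is needed.
\item The approximation factor tends to one when $\opt$ and $\optz/\opt$ tend to zero (Theorem~\ref{thm:sharp}). Under \eqref{eq:zfg} it is $1+O\big(d^{-(\frac14-\frac1{2p})}\big)$. A round of standard training followed by a round of adversarial training on pseudo-labels gives
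\begin{equation}\label{eq:main}
\rerr(\hat\wb)\le\opt+O\big(\optz+\opt^2\big)+\eps
\end{equation}
at every noise level (Theorem~\ref{thm:main}). For $\ell_p$ balls this takes $O(d/\eps^3)$ examples and gradient steps.
\item The excess error in \eqref{eq:main} has the optimal order among efficient statistical query algorithms that return a halfspace (Theorem~\ref{thm:sq}). In particular, the term $\opt^2$ is necessary even when the labels are noiseless.
\end{enumerate}

Our upper bounds cover all isotropic log-concave marginals. They also cover the marginals treated by the proof of \citet{zou}. The assumption stated there asks for identity covariance and for upper and lower bounds on the two-dimensional densities. Their proof (Appendix~C.1 of that paper) also takes these densities to depend only on the radius, which amounts to rotational invariance. We do not need this symmetry, but Proposition~\ref{prop:np} shows that some condition beyond the stated one is unavoidable.

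\subsection{Additional Related Work}

Without perturbations, error $O(\optz)+\eps$ is achievable in polynomial time under isotropic log-concave marginals \citep{abl}. \citet{dktz} obtained it by SGD on a sigmoidal loss, and \citet{zheng} extended the guarantee to affine halfspaces. Error $\optz+\eps$ requires $d^{\mathrm{poly}(1/\eps)}$ statistical query complexity already for Gaussian marginals \citep{dkpz}. From \citet{dktz} we take the Euclidean normalization and the Cauchy--Schwarz bound on the effect of the noisy labels. From \citet{zou} we take the loss, and the plan of tracking the inner product of the gradient with $\wb^*$.

For robust halfspaces without distributional assumptions, \citet{montasser} treated the realizable case and random classification noise. \citet{dkm} treated agnostic noise, with a slack in the radius and a running time exponential in the inverse squared margin. Under subgaussian isotropic log-concave marginals, \citet{lv} learn an improper classifier with standard error $\optz+O(\eps)$ whose decision boundary has a Euclidean $r$-neighborhood of mass $O(r+\eps)$, in time $d^{\tilde O(1/\eps^2)}$. \citet{lmv} extend this to general classifiers with small boundaries under Gaussian marginals. These two results lose no constant on the noise, but they lose one on the perturbation and concern only the Euclidean norm. The bound \eqref{eq:main} loses a constant only on the noise and on a second-order term, holds in every norm, and is reached in time polynomial in $1/\eps$.

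Adversarial training on pseudo-labels is due to \citet{carmon} and \citet{uesato}, who analyzed pseudo-labeling in a Gaussian mixture model. Our statistical query lower bound uses the hidden-direction method of \citet{dks} and a duality argument of \citet{dkpz}. Our NP-hardness proof adapts the set cover reductions of \citet{hsv} and \citet{abss}.

\subsection{Notation}

Vectors are bold, $\|\cdot\|$ is the Euclidean norm, $\ind(\cdot)$ is an indicator, and $a_+=\max\{a,0\}$. A distribution is isotropic if it has mean zero and identity covariance. Its \emph{planar densities} are the densities of its orthogonal projections onto two-dimensional subspaces. We fix unit vectors $\wb^*$ and $\ub$ that attain $\opt$ and $\optz$, and we put $y_0=\sgn(\ub^\top\xb)$. Our marginals have planar densities, so these minimizers exist and ties have probability zero. In the upper bounds, $C,c,C_0,C_1,c_0$ and the constants in $O(\cdot)$ are positive and depend only on the parameters $U,R$ of the assumptions. The values of $C$ and $c$ may change from line to line. Algorithms access $\Delta$ by maximizing linear functions over it.

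\subsection{Paper Organization}

Section~\ref{sec:constant} proves the constant-factor guarantee, and Section~\ref{sec:sharp} brings the leading constant down to one. Section~\ref{sec:lower} states the lower bounds, and Section~\ref{sec:conclusion} lists open questions. The proofs of the lemmas, the examples and the lower bounds are in the appendices.

\section{Adversarial Training with General Perturbations}\label{sec:constant}

We work under the following condition on the marginal.

\begin{assumption}\label{as:one}
We have $d\ge2$, and there are $U\ge1$ and $R\in(0,1]$ such that $\E[\xb\xb^\top]\preceq U\Ib$ and, for all orthonormal $\vb_1,\vb_2$, the pair $(\vb_1^\top\xb,\vb_2^\top\xb)$ has a density $\mu$ with
\begin{enumerate}
\item $\mu(t,s)\ge1/U$ for $|t|,|s|\le R$;
\item $\int_\R(1+s^2)\,\mu(t,s)\,ds\le U$ for $|t|\le R$.
\end{enumerate}
\end{assumption}

\begin{example}\label{ex:one}
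Suppose that $\cD_x$ is isotropic, that its planar densities are at least a positive constant on a fixed disk about the origin, and that they are at most $\phi(\|\zb\|)$ for a bounded function $\phi$ with $\int_0^\infty l^2\phi(l)\,dl<\infty$. These are the well-behaved distributions of \citet{dktz}. They satisfy Assumption~\ref{as:one} with constants independent of $d$, and they include
\begin{enumerate}
\item every isotropic log-concave distribution;
\item every rotationally invariant isotropic distribution whose planar density is bounded above, and bounded below near the origin.
\end{enumerate}
\end{example}

We use the sigmoidal loss of \citet{zou}, with width $\sigma>0$:
\[
\ell(z)=\begin{cases}e^{-z/\sigma},&z>0,\\ 2-e^{z/\sigma},&z\le0,\end{cases}
\qquad\quad \psi(z):=-\ell'(z)=\frac{e^{-|z|/\sigma}}{\sigma}.
\]
Algorithm~\ref{alg:at} is online adversarial training on $\ell(y\wb^\top\xb'/\|\wb\|)$. The vector $\gb_k$ is the negative gradient of this function at $\bar\wb_k$, with the perturbed example $\xb'_k$ held fixed. The algorithm differs from that of \citet{zou} in two ways. First, the weights are normalized in the Euclidean norm, whatever $\Delta$ is, and no projection is needed. Second, the attack is scaled down whenever it would lower the margin by more than $R/8$. This keeps the iterates out of the flat part of the loss, and it has no effect once the robust error is below a small constant.

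\begin{algorithm}[t]
\caption{Normalized Stochastic Adversarial Training}\label{alg:at}
\begin{algorithmic}[1]
\STATE \textbf{input:} unit vector $\wb_1$, width $\sigma$, step size $\eta$, number of steps $K$
\FOR{$k=1,\dots,K$}
\STATE Draw $(\xb_k,y_k)\sim\cD$ and let $\bar\wb_k=\wb_k/\|\wb_k\|$
\STATE Find $\deb_k\in\arg\max_{\deb\in\Delta}\bar\wb_k^\top\deb$ and let $\lambda_k=R/\max\{R,8h(\bar\wb_k)\}$
\STATE $\xb_k'=\xb_k-y_k\lambda_k\deb_k$
\STATE $\gb_k=\psi(y_k\bar\wb_k^\top\xb_k')\,(\Ib-\bar\wb_k\bar\wb_k^\top)\,y_k\xb_k'$
\STATE $\wb_{k+1}=\wb_k+\eta\gb_k$
\ENDFOR
\STATE \textbf{output:} $\bar\wb_1,\dots,\bar\wb_K$
\end{algorithmic}
\end{algorithm}

Given $\sigma$, we always use the following parameters, where $C_1$ is a sufficiently large constant:
\begin{equation}\label{eq:param}
V=C_1(d+D^2)/\sigma,\qquad K=\lceil324V/\sigma^2\rceil,\qquad \eta=1/(8\sqrt{KV}).
\end{equation}

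\begin{theorem}\label{thm:constant}
Under Assumption~\ref{as:one} there is a constant $C_0\ge1$ with the following property. Let $\Delta$ be any perturbation set, let $\sigma\ge C_0\optz$ be positive, and let $\wb_1^\top\wb^*\ge0$. With probability at least $1/2$, some output $\bar\wb_k$ of Algorithm~\ref{alg:at} satisfies
\[
\rerr(\bar\wb_k)\le C(\opt+\sigma).
\]
\end{theorem}

The conditions on $\sigma$ and $\wb_1$ are removed by validation. For $\eps,\delta\in(0,1/2)$, let $\mathsf{AT}(\Delta,\eps,\delta)$ be the following procedure. For each $\sigma\in\{\eps,2\eps,4\eps,\dots\}\cap(0,1]$ and each $\wb_1\in\{\eb_1,-\eb_1\}$, run Algorithm~\ref{alg:at} independently $\lceil\log_2(2/\delta)\rceil$ times. Among the $N$ vectors produced, return one with the least empirical robust error on $\lceil\eps^{-2}\log(4N/\delta)\rceil$ fresh examples.

\begin{corollary}\label{cor:tuned}
Under Assumption~\ref{as:one}, $\mathsf{AT}(\Delta,\eps,\delta)$ uses $O((d+D^2)\eps^{-3}\log(1/\delta))$ examples and gradient steps. With probability at least $1-\delta$, its output has robust error at most $C(\opt+\eps)$.
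\end{corollary}

\begin{proof}
The count is a geometric sum of the values of $K$. The error bound is trivial if $C_0\optz>1/2$. Otherwise the grid contains a $\sigma$ between $\max\{\eps,C_0\optz\}$ and twice this number. For this $\sigma$ and the right sign of $\wb_1$, one of the runs succeeds with probability at least $1-\delta/2$. By Hoeffding's inequality, all $N$ empirical errors are accurate to within $\eps$ with probability at least $1-\delta/2$.
\end{proof}

\begin{remark}
For $\ell_p$ balls we may assume $D^2\le d$. Otherwise $h(\wb)\ge1$ for every unit vector, so $\opt\ge c$ and all of our error bounds are trivial. Also, since $\Delta$ is arbitrary, a centered log-concave marginal with known covariance $\bm\Sigma\succ0$ is handled by passing to $\bm\Sigma^{-1/2}\xb$ and $\bm\Sigma^{-1/2}\Delta$.
\end{remark}

We now prove Theorem~\ref{thm:constant}. The first lemma says that the robust error is governed by two quantities: the distance to $\ub$, and the support function.

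\begin{lemma}\label{lem:geometry}
Under Assumption~\ref{as:one},
\begin{enumerate}
\item[(a)] $\|\wb^*-\ub\|+\min\{h(\wb^*),R\}\le C\,\opt$;
\item[(b)] $\rerr(\wb)\le\optz+C(\|\wb-\ub\|+h(\wb))$ for every unit vector $\wb$.
\end{enumerate}
\end{lemma}

For a unit vector $\wb$, define
\[
\rho(\wb)=\min\{h(\wb),R/8\},\qquad G(\wb)=\E[\wb^{*\top}\gb_k\mid\bar\wb_k=\wb].
\]
The margin of the perturbed example is $m=y\wb^\top\xb-\rho(\wb)$. An attack designed against $\wb$ lowers the margin of $\wb^*$ by $\lambda_k\wb^{*\top}\deb_k\le h(\wb^*)$. Therefore
\begin{equation}\label{eq:key}
G(\wb)\ge\E\Big[\psi(m)\big(y\wb^{*\top}\xb-h(\wb^*)-(\wb^\top\wb^*)\,m\big)\Big].
\end{equation}
The perturbation set enters the right-hand side only through the two numbers $\rho(\wb)$ and $h(\wb^*)$. Hence we never compare one norm with another, and this is why no power of $d$ appears. The next lemma shows that $G$ detects both quantities in Lemma~\ref{lem:geometry}(b).

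\begin{lemma}\label{lem:drift}
Under Assumption~\ref{as:one} there are $C_0\ge1$ and $c_0>0$ such that the following holds. If $\sigma\ge C_0\optz$ and $\opt+\sigma\le c_0$, then every unit vector $\wb$ with $\wb^\top\wb^*\ge-1/4$ satisfies
\[
G(\wb)\ge c\big(\|\wb-\ub\|+\rho(\wb)\big)-C(\opt+\sigma).
\]
\end{lemma}

Note that $\sigma$ has to dominate only $\optz$, and it may be far smaller than $\opt$. This will matter in Section~\ref{sec:sharp}. The last lemma follows from the classical perceptron argument \citep{novikoff}.

\begin{lemma}\label{lem:converge}
Under Assumption~\ref{as:one}, if $\wb_1^\top\wb^*\ge0$, then with probability at least $1/2$ some $k\le K$ satisfies $G(\bar\wb_k)\le\sigma$ and $\bar\wb_k^\top\wb^*\ge-1/4$.
\end{lemma}

The three lemmas and Example~\ref{ex:one} are proved in Appendix~\ref{app:constant}.

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
We may assume that $\opt+\sigma$ is below a small constant, since the claim is trivial otherwise. Let $\wb$ be the iterate given by Lemma~\ref{lem:converge}. By Lemma~\ref{lem:drift}, $\|\wb-\ub\|+\rho(\wb)\le C(\opt+\sigma)<R/8$, so that $\rho(\wb)=h(\wb)$. Together with Lemma~\ref{lem:geometry}(a), this gives
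\begin{equation}\label{eq:local}
\max\big\{\|\wb-\ub\|,\ \|\wb-\wb^*\|,\ h(\wb),\ h(\wb^*),\ \sigma\big\}\le\Lambda\le R/8
\end{equation}
with $\Lambda=C(\opt+\sigma)$. Now apply Lemma~\ref{lem:geometry}(b).
\end{proof}

\section{Adversarial Training with Leading Constant One}\label{sec:sharp}

To identify the leading constant, we need parallel slices of the marginal near the origin to resemble one another.

\begin{assumption}\label{as:two}
We have $d\ge3$. For all orthonormal $\vb_1,\vb_2,\vb_3$, the variables $t=\vb_1^\top\xb$ and $\zb=(\vb_2^\top\xb,\vb_3^\top\xb)$ have a joint density $\mu$, and there is a function $\mu_0\ge0$ on $\R^2$ with $\int\mu_0\le U$ such that
\[
\int_{\R^2}(1+\|\zb\|)^3\,|\mu(t,\zb)-\mu_0(\zb)|\,d\zb\le U|t|\qquad\text{for all }t\in\R.
\]
\end{assumption}

The density need not be continuous, and the assumption is automatic for our two main families.

\begin{example}\label{ex:two}
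Assumption~\ref{as:two} holds, with $U$ independent of $d$, for isotropic log-concave distributions when $d\ge3$, and for the rotationally invariant distributions of Example~\ref{ex:one} when $d\ge5$.
\end{example}

\begin{theorem}\label{thm:sharp}
Suppose that Assumptions~\ref{as:one} and~\ref{as:two} hold. Let $\Delta$ be any perturbation set, let $\sigma\ge C_0\optz$ be positive, and let $\wb_1^\top\wb^*\ge0$. With probability at least $1/2$, some output $\bar\wb_k$ of Algorithm~\ref{alg:at} satisfies
\[
\rerr(\bar\wb_k)\le\opt+C\Big(\sigma+\opt\sqrt{\optz/\sigma}+\opt^2\Big).
\]
\end{theorem}

When $\optz>0$, the choice $\sigma=C_0\optz^{1/3}\opt^{2/3}$ gives the approximation factor $1+O\big((\optz/\opt)^{1/3}+\opt\big)$. In the regime of \citet{zou} we obtain the following.

\begin{corollary}[$\ell_p$ perturbations]\label{cor:lp}
Suppose that Assumptions~\ref{as:one} and~\ref{as:two} hold, that $\Delta$ is the $\ell_p$ ball of radius $r>0$ with $p\in[2,\infty]$, and that \eqref{eq:zfg} holds. Put $\beta=d^{\frac14-\frac1{2p}}$. Run Algorithm~\ref{alg:at} with $\wb_1^\top\wb^*\ge0$ and with $\sigma$ a sufficiently large constant multiple of $r/\beta$. Then $K=O(d\beta^3r^{-3})$, and with probability at least $1/2$ some output has robust error at most
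\[
\big(1+O(1/\beta)\big)\,\opt .
\]
Here the constants may also depend on those in \eqref{eq:zfg}.
\end{corollary}

\begin{proof}
Condition \eqref{eq:zfg} gives $\optz=O(r\beta^{-4})$ and $r=O(\beta^{-3})$. Every unit vector satisfies $r\le h(\wb)\le D=r\beta^2$. Hence Lemma~\ref{lem:geometry}(a) gives $r=O(\opt)$, and Lemma~\ref{lem:geometry}(b) at $\wb=\ub$ gives $\opt=O(1/\beta)$. We also have $\sigma\ge C_0\optz$ and $\sqrt{\optz/\sigma}=O(\beta^{-3/2})$. So each of the three error terms in Theorem~\ref{thm:sharp} is $O(\opt/\beta)$.
\end{proof}

The earlier worst-case bound was $O(\beta\,\opt)$ after $O(d\beta^2r^{-4})$ steps, so the number of steps improves as well.

In Theorem~\ref{thm:sharp}, only the label noise prevents us from taking $\sigma$ arbitrarily small. This obstacle disappears if we first replace the labels by the predictions of a standard classifier, as in Algorithm~\ref{alg:self}. This leads to our main result.

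\begin{algorithm}[t]
\caption{Adversarial Training on Pseudo-Labels}\label{alg:self}
\begin{algorithmic}[1]
\STATE \textbf{input:} perturbation set $\Delta$, accuracy $\eps$, failure probability $\delta$
\STATE Run $\mathsf{AT}(\{\mathbf 0\},\eps,\delta/2)$ on examples from $\cD$, and call the result $\hat\ub$
\STATE Run $\mathsf{AT}(\Delta,\eps,\delta/2)$ on fresh examples $(\xb,\sgn(\hat\ub^\top\xb))$ with $\xb\sim\cD_x$, and call the result $\hat\wb$
\STATE \textbf{output:} $\hat\wb$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:one} and~\ref{as:two} hold. For every perturbation set $\Delta$ and all $\eps,\delta\in(0,1/2)$, Algorithm~\ref{alg:self} uses $O((d+D^2)\eps^{-3}\log(1/\delta))$ examples and gradient steps, and with probability at least $1-\delta$,
\[
\rerr(\hat\wb)\le\opt+C\big(\optz+\opt^2+\eps\big).
\]
\end{theorem}

Both theorems rest on one observation. Suppose that the labels are given by a halfspace, and that the density is constant along each line normal to the current decision boundary. On each such line, the robust error is then a sum of two hinge functions of the decision thresholds, so it is convex in those thresholds. Consequently the robust zero-one error obeys the first-order inequality of a convex function, up to terms that account for the smoothing, the noise and the variation of the density.

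\begin{lemma}\label{lem:convex}
Under Assumptions~\ref{as:one} and~\ref{as:two}, if a unit vector $\wb$ and a number $\Lambda$ satisfy \eqref{eq:local}, then
\[
\rerr(\wb)-\opt\le\frac{G(\wb)}{2\,\wb^\top\wb^*}+C\Big(\sigma+\optz+\Lambda\sqrt{\optz/\sigma}+\Lambda^2\Big).
\]
\end{lemma}

The lemma and Example~\ref{ex:two} are proved in Appendix~\ref{app:sharp}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
If $\opt+\sigma$ exceeds a small constant, then so does $\sigma+\opt^2$, and the claim is trivial. Otherwise, the iterate $\wb$ from the proof of Theorem~\ref{thm:constant} satisfies $G(\wb)\le\sigma$, and it satisfies \eqref{eq:local} with $\Lambda=C(\opt+\sigma)$. In particular $\wb^\top\wb^*\ge1/2$. Apply Lemma~\ref{lem:convex} and use $\optz\le\sigma\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Corollary~\ref{cor:tuned}, with probability at least $1-\delta/2$ we have $\zeta:=\err_\cD(\hat\ub)\le C(\optz+\eps)$. Condition on such a $\hat\ub$. Let $\hat\cD$ be the relabeled distribution, and let $\omega$ be its optimal robust error. Relabeling changes the label with probability $\zeta$, so
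\[
|\err^\Delta_{\hat\cD}(\wb)-\rerr(\wb)|\le\zeta\qquad\text{for all }\wb.
\]
In particular $\omega\le\opt+\zeta$, and so $\omega^2\le\opt^2+3\zeta$.

The optimal standard error under $\hat\cD$ is zero. Hence Theorem~\ref{thm:sharp} applies to $\hat\cD$ with $\sigma=\eps$. Repetition and validation, as in Corollary~\ref{cor:tuned}, give $\err^\Delta_{\hat\cD}(\hat\wb)\le\omega+C(\omega^2+\eps)$ with probability at least $1-\delta/2$. It follows that $\rerr(\hat\wb)\le\opt+2\zeta+C(\opt^2+3\zeta+\eps)$.
\end{proof}

\section{Lower Bounds for Efficient Algorithms}\label{sec:lower}

A statistical query of tolerance $\tau$ is a function $Q:\R^d\times\{\pm1\}\to[-1,1]$. It is answered by an arbitrary number within $\tau$ of $\E_\cD Q$.

\begin{theorem}\label{thm:sq}
For every $\kappa\ge1$ there is $\gamma>0$ with the following property. Let $0<D\le\gamma$ and $0\le\nu\le\gamma D$, let $d$ be sufficiently large in terms of $\kappa,D,\nu$, and let $\Delta\subset\R^d$ be any perturbation set of Euclidean radius $D$. Consider a randomized algorithm that makes at most $d^\kappa$ statistical queries of tolerance $d^{-\kappa}$ and returns a vector $\wb\ne\mathbf 0$. Then there is a distribution $\cD$ with isotropic log-concave marginal, $\optz\le\nu$ and $\opt\le2D$, and there are valid answers to the queries, such that with probability at least $2/3$,
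\[
\rerr(\wb)>\opt+\gamma(\nu+D^2).
\]
\end{theorem}

Consider algorithms whose number of queries and inverse tolerance are polynomial in $d$ and $1/\eps$. Taking $\nu=0$ shows that they cannot replace $\opt^2$ by $o(\opt^2)$ in \eqref{eq:main}. Taking $\nu=\gamma D$ and letting $D\to0$ shows that they cannot replace $\optz$ by $o(\optz)$.

\begin{remark}
Our algorithms can be run in this model, so the two bounds match. Replace $\gb_k$ by any vector that is orthogonal to $\wb_k$ and within $\sigma/2$ of the conditional mean of $\gb_k$. As long as $G(\bar\wb_k)>\sigma$, each step raises $\wb^{*\top}\wb_k$ by at least $\eta\sigma/2$ and raises $\|\wb_k\|^2$ by $O(\eta^2V)$. So Lemma~\ref{lem:converge} holds deterministically, with other constants in \eqref{eq:param}. The coordinates of $\gb_k$ have second moments at most $V$, so their means can be found by bounded queries after truncation at a polynomial level. Validation and relabeling also use only expectations.
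\end{remark}

Our second lower bound explains why Assumption~\ref{as:one} contains a weighted bound on the planar densities, and not just a uniform one.

\begin{proposition}\label{prop:np}
There is an absolute constant $A$ with the following property. Let $\Delta$ be the Euclidean ball of radius $r\le1$. Consider the distributions with $\opt\le Ar$ whose marginal is isotropic and has planar densities at most $A$ everywhere and at least $1/A$ on the unit disk. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no algorithm running in time $\mathrm{poly}(d,1/r)$ outputs, for every such distribution and with probability at least $1/2$, a list of halfspaces one of which has robust error $O(\opt)$.
\end{proposition}

These distributions satisfy \eqref{eq:zfg} with $p=2$. Both lower bounds are proved in Appendix~\ref{app:lower}.

\section{Conclusion and Future Work}\label{sec:conclusion}

For halfspaces under isotropic log-concave marginals, adversarial training with a sigmoidal loss has a constant approximation factor in every norm. With pseudo-labels, its excess robust error is $O(\optz+\opt^2)+\eps$, and no efficient statistical query algorithm that returns a halfspace improves this order. We do not know whether a single round on the original labels attains the same excess error. It would also be interesting to treat halfspaces with a large bias, and to decide whether improper learners can avoid the term $\opt^2$.

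\appendix

\section{Proofs for General Perturbations}\label{app:constant}

We begin with estimates that are used throughout. Let $\wb,\vb$ be unit vectors, let $t=\wb^\top\xb$, and let $|a|\le R/2$. We claim that, for every $\sigma>0$,
\begin{equation}\label{eq:kernel}
\E\big[\psi(t-a)\big(1+(\vb^\top\xb)^2\big)\big]\le C,\qquad \E\big[\psi(t-a)\,|t-a|\big]\le C\sigma .
\end{equation}
Let $(t,s)$ be orthonormal coordinates on a plane containing $\wb$ and $\vb$. On $\{|t|\le R\}$ we have $1+(\vb^\top\xb)^2\le2(1+s^2)$, so this event contributes at most $2U\int\psi=4U$ to the first expectation. On $\{|t|>R\}$ we have $\psi(t-a)\le1/|t-a|\le2/R$, so this event contributes at most $2(1+U)/R$. For the second bound, note that $|z|\psi(z)\le e^{-|z|/(2\sigma)}$, and apply the first bound with width $2\sigma$.

Write $\rho=\rho(\wb)$ and $\bar\psi(t)=\psi(t-\rho)+\psi(t+\rho)$. Since $\psi$ is even, $\psi(yt-\rho)\le\bar\psi(t)\le2/\sigma$ for either label. By Cauchy--Schwarz and \eqref{eq:kernel},
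\begin{equation}\label{eq:noise}
\E\big[\bar\psi(t)(1+|\vb^\top\xb|)\,\ind(y\ne y_0)\big]
\le\sqrt{\E\big[\bar\psi(t)(1+|\vb^\top\xb|)^2\big]}\,\sqrt{\frac{2\,\optz}{\sigma}}
\le C\sqrt{\frac{\optz}{\sigma}} .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:geometry}}

\begin{proof}
(a) Let $\theta\ge\|\wb^*-\ub\|$ be the angle between $\wb^*$ and $\ub$. In a plane containing both vectors, the two halfspaces disagree on a part of the disk of radius $R$ that has area $\theta R^2$. Hence
\[
\theta R^2/U\le\err_\cD(\wb^*)+\err_\cD(\ub)\le2\,\opt.
\]
Moreover, $\wb^*$ makes a robust error on every point with $|\wb^{*\top}\xb|\le h(\wb^*)$, whatever its label. Thus $\opt\ge4R\min\{h(\wb^*),R\}/U$.

(b) Let $\alpha=\|\wb-\ub\|+h(\wb)$. We may assume $\alpha\le1/2$. Let $(t,s)$ be orthonormal coordinates on a plane containing $\ub$ and $\wb$, with $t=\ub^\top\xb$. If $y=y_0$ and $y\wb^\top\xb\le h(\wb)$, then
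\[
|t|\le h(\wb)+|(\ub-\wb)^\top\xb|\le\alpha(1+|t|+|s|),
\]
and therefore $t^2\le8\alpha^2(1+s^2)$. By Assumption~\ref{as:one}, the part of this event with $|t|\le R$ has probability at most $U\int\min\{1,8\alpha^2/t^2\}\,dt\le C\alpha$. By Markov's inequality, the part with $|t|>R$ has probability at most $8\alpha^2(1+U)/R^2$. Finally, $\PP(y\ne y_0)=\optz$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:drift}}

\begin{proof}
For small $c_0$ we have $\sigma\le R/8$, and Lemma~\ref{lem:geometry}(a) gives $\|\wb^*-\ub\|+h(\wb^*)\le C\,\opt\le1/4$. Hence $\wb^\top\ub\ge-1/2$, so the angle $\theta$ between $\wb$ and $\ub$ is at most $2\pi/3$. Choose orthonormal coordinates $(t,s)$ with $t=\wb^\top\xb$ and $\ub^\top\xb=t\cos\theta+s\sin\theta$. In \eqref{eq:key}, write $y\wb^{*\top}\xb=y\ub^\top\xb+y(\wb^*-\ub)^\top\xb$, and bound all terms but the first by \eqref{eq:kernel}. This gives
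\[
G(\wb)\ge\E\big[\psi(yt-\rho)\,y\ub^\top\xb\big]-C(\opt+\sigma)=I_1-I_2-C(\opt+\sigma),
\]
where
\[
I_1=\E\big[\psi(y_0t-\rho)\,|\ub^\top\xb|\big],\qquad I_2=\E\big[\bar\psi(t)\,|\ub^\top\xb|\,\ind(y\ne y_0)\big].
\]

\emph{Lower bound on $I_1$.} Consider the rectangle $\rho\le t\le\rho+\sigma$, $R/2\le s\le R$, on which $0\le t\le R/4$. If $\theta\le\pi/3$, then $\ub^\top\xb\ge\rho/2+(R/2)\sin\theta$ on this rectangle. If $\pi/3\le\theta\le2\pi/3$, then $\ub^\top\xb\ge\sqrt3R/4-R/8\ge R/4$ on it. In both cases $\ub^\top\xb\ge(R/8)(\rho+\sin\theta)$. So, almost everywhere on the rectangle, $y_0=1$ and $\psi(y_0t-\rho)\ge1/(e\sigma)$. The rectangle has probability at least $\sigma R/(2U)$, and the integrand of $I_1$ is nonnegative everywhere. Therefore
\[
I_1\ge\frac{R^2}{16eU}\,(\rho+\sin\theta).
\]

\emph{Upper bound on $I_2$.} For either choice of sign, $|\ub^\top\xb|\le|t\pm\rho|+\rho+|s|\sin\theta$. Hence \eqref{eq:kernel} and \eqref{eq:noise} give
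\[
I_2\le C\sigma+C(\rho+\sin\theta)\sqrt{\optz/\sigma}.
\]

If $C_0$ is large, the last term is at most half of the lower bound on $I_1$. The lemma follows because $\|\wb-\ub\|=\sin\theta/\cos(\theta/2)\le2\sin\theta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:converge}}

\begin{proof}
We have $\|\gb_k\|^2\le2\sigma^{-1}\bar\psi(\bar\wb_k^\top\xb_k)(\|\xb_k\|^2+D^2)$. Summing \eqref{eq:kernel} over an orthonormal basis shows that $\E[\|\gb_k\|^2\mid\wb_k]\le V$ when $C_1$ is large. Since $\gb_k\perp\wb_k$,
\[
\|\wb_{k+1}\|^2=1+\eta^2\sum_{j\le k}\|\gb_j\|^2,\qquad
\wb^{*\top}\wb_{k+1}=\wb^{*\top}\wb_1+\eta\sum_{j\le k}G(\bar\wb_j)+M_k,
\]
where $(M_k)$ is a mean-zero martingale with $\E M_K^2\le K\eta^2V=1/64$. By Doob's and Markov's inequalities, with probability at least $1-1/4-1/192$ we have both $\max_k|M_k|\le1/4$ and $\|\wb_{K+1}\|\le2$.

On this event, suppose that $G(\bar\wb_j)>\sigma$ for all $j\le K$. Then $2\ge\wb^{*\top}\wb_{K+1}>K\eta\sigma-1/4\ge2$, a contradiction. Let $k$ be the first index with $G(\bar\wb_k)\le\sigma$. All earlier values of $G$ are positive, so $\wb^{*\top}\wb_k\ge-1/4$. Since $\|\wb_k\|\ge1$, the same bound holds for $\bar\wb_k$.
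\end{proof}

\subsection{Proof for Example~\ref{ex:one}}

Only part 2 of Assumption~\ref{as:one} needs an argument. Let $|t|\le1$. The range $|s|\le1$ contributes at most $4\sup\phi$ to the integral. For $|s|>1$, put $l=\sqrt{t^2+s^2}$. Then $1+s^2\le2l^2$ and $|ds/dl|=l/|s|\le\sqrt2$, so this range contributes at most $4\sqrt2\int_0^\infty l^2\phi(l)\,dl$.

In the rotationally invariant case, take $\phi$ to be the radial profile of the planar density. The projection $\zb$ of $\xb$ satisfies $2\pi\int l^2\phi(l)\,dl=\E\|\zb\|\le\sqrt2$.

For the log-concave case we use two facts from \citet[Theorems 5.1 and 5.14]{lovasz}. Projections of an isotropic log-concave distribution are isotropic and log-concave. There is an absolute constant $A\ge1$ such that every isotropic log-concave density $\mu$ in dimension at most three satisfies
\begin{equation}\label{eq:lv}
\mu\le A\ \text{ everywhere},\qquad \mu\ge1/A\ \text{ on the ball of radius }1/9\text{ about the origin}.
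\end{equation}
If $\mu(\zb)\ge\mu(\mathbf 0)/2$, then $\mu\ge1/(2A)$ on the convex hull of $\zb$ and this ball. The volume of the hull is $\Omega(\|\zb\|)$, so $\|\zb\|<L$ for an absolute constant $L$. Log-concavity along rays now gives
\begin{equation}\label{eq:decay}
\mu(\zb)\le2A\cdot2^{-\|\zb\|/L}\qquad\text{for all }\zb,
\end{equation}
which provides the envelope $\phi$. \qed

\section{Proofs for Leading Constant One}\label{app:sharp}

\subsection{Proof of Lemma~\ref{lem:convex}}

\begin{proof}
Choose orthonormal coordinates $(t,\zb)\in\R\times\R^2$, with $t=\wb^\top\xb$, on a three-dimensional subspace containing $\wb,\ub,\wb^*$. Let $\mu$ and $\mu_0$ be as in Assumption~\ref{as:two}. By \eqref{eq:local}, we have $\rho=h(\wb)$, and both $\wb^\top\ub$ and $\wb^\top\wb^*$ are at least $1/2$. So we can write
\[
\ub^\top\xb=(\wb^\top\ub)(t-\ab^\top\zb),\qquad \wb^{*\top}\xb=(\wb^\top\wb^*)(t-\bb^\top\zb),\qquad \|\ab\|,\|\bb\|\le2\Lambda .
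\]
Put
\[
\tau_y=\frac{h(\wb^*)}{\wb^\top\wb^*}+y\,\bb^\top\zb.
\]
Then $\wb$ makes a robust error exactly when $yt\le\rho$, and $\wb^*$ makes one exactly when $yt\le\tau_y$. In these coordinates, \eqref{eq:key} reads $G(\wb)\ge(\wb^\top\wb^*)\,\E[\psi(yt-\rho)(\rho-\tau_y)]$. Therefore
\[
\rerr(\wb)-\opt-\frac{G(\wb)}{2\,\wb^\top\wb^*}\le\E F(t,\zb,y),
\]
where
\[
F(t,\zb,y)=\ind(yt\le\rho)-\ind(yt\le\tau_y)-\tfrac12\psi(yt-\rho)(\rho-\tau_y).
\]
Each of $\rho$, $|\tau_y|$ and $|\rho-\tau_y|$ is at most $2\Lambda(1+\|\zb\|)$. We bound $\E F$ in three steps.

\emph{Removing the noise.} Let $F_0(t,\zb)=F(t,\zb,y_0)$, where $y_0=\sgn(t-\ab^\top\zb)$. Then
\[
|F-F_0|\le\big(2+\Lambda(1+\|\zb\|)\bar\psi(t)\big)\,\ind(y\ne y_0).
\]
Applying \eqref{eq:noise} to the two coordinates of $\zb$ gives $\E F\le\E F_0+2\,\optz+C\Lambda\sqrt{\optz/\sigma}$.

\emph{Freezing the density.} The two indicators in $F_0$ differ only if $|t|\le2\Lambda(1+\|\zb\|)$. Hence
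\[
|F_0(t,\zb)|\le\Big(\min\{1,(2\Lambda/|t|)^3\}+\Lambda\bar\psi(t)\Big)(1+\|\zb\|)^3 .
\]
By Assumption~\ref{as:two},
\begin{align*}
\iint|F_0|\,|\mu(t,\zb)-\mu_0(\zb)|\,d\zb\,dt
&\le U\int|t|\Big(\min\{1,(2\Lambda/|t|)^3\}+\Lambda\bar\psi(t)\Big)dt\\
&\le U\big(12\Lambda^2+4\Lambda(\rho+\sigma)\big)\le20U\Lambda^2 .
\end{align*}
In particular $F_0\mu_0$ is integrable, and
\[
\E F_0\le\int\mu_0(\zb)\Big(\int F_0(t,\zb)\,dt\Big)d\zb+20U\Lambda^2.
\]

\emph{Convexity along each line.} Fix $\zb$ and $y\in\{\pm1\}$, and put $\alpha=y\,\ab^\top\zb$. Up to one point, the set of $t$ on which $y_0=y$ is $\{yt>\alpha\}$. Let $W$ be a random variable with density $\psi/2$, and let $\Phi(v)=\E(v+W-\alpha)_+$. This function is convex, and $\Phi'(\rho)=\frac12\int_\alpha^\infty\psi(v-\rho)\,dv$. Since $\E W=0$ and $\E|W|=\sigma$, we have $(v-\alpha)_+\le\Phi(v)\le(v-\alpha)_++\sigma$. Substituting $v=yt$, we get
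\begin{align*}
\int_{\{yt>\alpha\}}F(t,\zb,y)\,dt
&=(\rho-\alpha)_+-(\tau_y-\alpha)_+-\Phi'(\rho)(\rho-\tau_y)\\
&\le\Phi(\rho)-\Phi(\tau_y)-\Phi'(\rho)(\rho-\tau_y)+\sigma\ \le\ \sigma .
\end{align*}
Summing over the two labels gives $\int F_0(t,\zb)\,dt\le2\sigma$. Hence $\E F_0\le2U\sigma+20U\Lambda^2$, and the lemma follows.
\end{proof}

\subsection{Proof for Example~\ref{ex:two}}

We take $\mu_0(\zb)=\mu(0,\zb)$. It suffices to bound $\int\mu_0$ and to show that
\[
J_j(t):=\int\|\zb\|^j\,|\mu(t,\zb)-\mu_0(\zb)|\,d\zb=O(|t|)\qquad\text{for }j\in\{0,3\}.
\]

\paragraph{Log-concave distributions.}
By \eqref{eq:decay}, the integrals $\int\|\zb\|^j\mu(t,\zb)\,d\zb$ are bounded uniformly in $t$. This bounds $\int\mu_0$ and settles the case $|t|\ge1/18$. Otherwise, let $\lambda=9|t|\in(0,1/2)$. For $t'\in\{0,t\}$ we have
\begin{align*}
(t',\zb)&=(1-\lambda)\Big(0,\frac{\zb}{1-\lambda}\Big)+\lambda\Big(\frac{t'}{\lambda},\mathbf 0\Big),\\
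\Big(0,\frac{\zb}{1+\lambda}\Big)&=\frac1{1+\lambda}(t',\zb)+\frac{\lambda}{1+\lambda}\Big(-\frac{t'}{\lambda},\mathbf 0\Big).
\end{align*}
The points $(\pm t'/\lambda,\mathbf 0)$ lie in the ball of radius $1/9$. So log-concavity and \eqref{eq:lv} give
\[
A^{-2\lambda}\mu_0\Big(\frac{\zb}{1-\lambda}\Big)\le\mu(t',\zb)\le A^{2\lambda}\mu_0\Big(\frac{\zb}{1+\lambda}\Big).
\]
Thus $\mu(t,\zb)$ and $\mu_0(\zb)$ lie between the same two functions. Integrating the difference of these functions, we obtain
\[
J_j(t)\le\Big(A^{2\lambda}(1+\lambda)^{j+2}-A^{-2\lambda}(1-\lambda)^{j+2}\Big)\int\|\zb\|^j\mu_0(\zb)\,d\zb=O(\lambda).
\]

\paragraph{Rotationally invariant distributions.}
The three-dimensional projection of the uniform distribution on the unit sphere has density proportional to $(1-l^2)^{(d-5)/2}$ at radius $l<1$. For $d\ge5$ this is nonincreasing. Since $\cD_x$ is a mixture of uniform distributions on spheres, $\mu(t,\zb)=f(\sqrt{t^2+\|\zb\|^2})$ for a nonincreasing function $f$.

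By monotone convergence, $2\int_0^\infty f$ is the limit of the planar density at the origin, so it is bounded. Isotropy gives $4\pi\int l^4f(l)\,dl=3$. Hence $\int l^jf(l)\,dl=O(1)$ for $0\le j\le4$, and in particular $\int\mu_0=2\pi\int lf(l)\,dl=O(1)$. Since $\mu(t,\zb)\le\mu_0(\zb)$, polar coordinates give
\[
J_j(t)=2\pi\int_0^\infty\Big(l^j-(l^2-t^2)^{j/2}\,\ind(l>|t|)\Big)\,l f(l)\,dl\le3\pi|t|\int_0^\infty l^jf(l)\,dl
\]
for $j\in\{0,3\}$, because the expression in parentheses is at most $\frac32|t|\,l^{j-1}$. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:sq}}

Let $n=\lceil6\kappa\rceil$, and let $Z$ denote a standard Gaussian variable. Throughout, $\gamma$ is sufficiently small in terms of $n$. Rotate the coordinates so that $D\eb_1\in\Delta$, and write $\xb=(t,\zb)\in\R\times\R^{d-1}$. Then
\begin{equation}\label{eq:hbounds}
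D\le h\big((1,\bb)\big)\le D\sqrt{1+\|\bb\|^2}\qquad\text{for all }\bb\in\R^{d-1}.
\end{equation}

We give two constructions of the following form. Under a reference distribution $\cD_0$, the vector $\zb$ is standard Gaussian and independent of $(t,y)$. For each unit vector $\vb\in\R^{d-1}$, the distribution $\cD_\vb$ has density $1+\chi(t,y)f(\vb^\top\zb)$ with respect to $\cD_0$. Here $|\chi|\le1$, and $f$ is a bounded function that depends only on $n$ and satisfies $\E[f(Z)Z^j]=0$ for $0\le j\le n$.

\paragraph{Reduction to a gap between optimal errors.}
Given a query $Q$, let $\bar Q(\zb)=\E_{\cD_0}[Q\chi\mid\zb]$ and $f_\vb(\zb)=f(\vb^\top\zb)$. Then $\E_{\cD_\vb}Q-\E_{\cD_0}Q=\langle\bar Q,f_\vb\rangle$, with the inner product of Gaussian $L^2$. The Hermite expansion of $f$ has no terms of degree at most $n$, so $|\langle f_\vb,f_{\vb'}\rangle|\le\E[f(Z)^2]\,|\vb^\top\vb'|^{n+1}$. For independent uniform unit vectors $\vb,\vb'$, Cauchy--Schwarz and $|\bar Q|\le1$ give
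\[
\E_\vb\langle\bar Q,f_\vb\rangle^2=\big\langle\bar Q\otimes\bar Q,\ \E_\vb f_\vb\otimes f_\vb\big\rangle
\le\big(\E_{\vb,\vb'}\langle f_\vb,f_{\vb'}\rangle^2\big)^{1/2}=O_n\big(d^{-(n+1)/2}\big).
\]

Let the oracle for $\cD_\vb$ answer $\E_{\cD_0}Q$ whenever this answer is valid. Fix the randomness of the algorithm, and consider the run in which every answer is $\E_{\cD_0}Q$. To the queries of this run, add the indicator that its output $\wb$ makes a robust error. By Chebyshev's inequality and a union bound, each of these queries has the same expectation under $\cD_\vb$ and $\cD_0$ up to $d^{-\kappa}$, except with probability $O_n(d^{3\kappa-(n+1)/2})=o(1)$ over $\vb$. Hence, for some fixed $\vb$, with probability $1-o(1)$ the output satisfies
\[
\err^\Delta_{\cD_\vb}(\wb)\ge\opt(\cD_0)-d^{-\kappa}.
\]

We will show that $\opt(\cD_0)-\opt(\cD_\vb)$ is at least $\gamma'D^2$ in the first construction, and at least $\gamma'\nu$ in the second, where $\gamma'>0$ depends only on $n$. The theorem then follows with $\gamma\le\gamma'/3$, by using the first construction when $\nu\le D^2$ and the second otherwise.

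In both constructions, and under both $\cD_0$ and $\cD_\vb$, the vector $\eb_1$ has standard error at most $\nu$ and robust error at most $2D$. Under $\cD_0$, a vector whose first coordinate is nonpositive has error at least $1/2-\nu>2D$. So only vectors of the form $(1,\bb)$ matter for $\opt(\cD_0)$. Below, \emph{accuracy} means one minus the robust error.

\paragraph{First construction: noiseless labels.}
Let $t$ have density $\frac\lambda2e^{-\lambda|t|}$ with $\lambda=\sqrt2$. Let $y=\sgn(t)$ and $\chi=1$. For $T\ge1$, let $P$ be the polynomial of degree at most $n$ that solves
\[
\E\big[P(Z)Z^j\,\ind(|Z|\le T)\big]=\E\big[Z^j\,\ind(|Z|>T)\big],\qquad0\le j\le n.
\]
The solution is unique, and hence even. As $T\to\infty$, the matrix of this system tends to an invertible Gram matrix, and the right-hand side is $O_n(T^ne^{-T^2/2})$. So $P,P',P''$ tend to zero uniformly on $[-T,T]$. Fix $T$ so large that $1+P>0$ and $(\log(1+P))''\le1$ on this interval, and define
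\[
1+f(s)=(1+P(s))\,\ind(|s|\le T).
\]
Then $f$ has the required vanishing moments. Under $\cD_\vb$, the variable $\vb^\top\zb$ is symmetric and log-concave, has variance one, and lies in $[-T,T]$. Thus the marginal of $\cD_\vb$ is isotropic and log-concave, and $\optz=0$.

Let $S=\bb^\top\zb$ and $\rho=h((1,\bb))$. Under either distribution, $S$ is symmetric and independent of $t$. So the accuracy of $(1,\bb)$ is
\[
2\,\PP(t>0,\ t+S>\rho)=\E\,e^{-\lambda(\rho-S)_+}.
\]
Put $a=D/T$. Under $\cD_\vb$, take $\bb=a\vb$. By \eqref{eq:hbounds}, $|S|\le D\le\rho\le D+Da^2/2$. The accuracy is therefore
\[
e^{-\lambda\rho}\,\E\cosh(\lambda S)\ge e^{-\lambda D}(1-Da^2)(1+a^2)\ge e^{-\lambda D}\big(1+\tfrac34a^2\big).
\]

Under $\cD_0$, the variable $S$ is distributed as $\|\bb\|Z$, and $\rho\ge D$. If $\|\bb\|\le a/2$, the accuracy is at most
\[
\E\,e^{-\lambda(D-S)}=e^{-\lambda D+\|\bb\|^2}\le e^{-\lambda D}\big(1+\tfrac12a^2\big).
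\]
If $\|\bb\|>a/2$, we claim that the robust error is at least $\lambda D$ once $D$ is small in terms of $T$, so that the accuracy is at most $e^{-\lambda D}$. If this failed, there would be sequences $D_i\to0$ and $\alpha_i=\|\bb_i\|/D_i\to\alpha\in[1/(2T),\infty]$ with
\[
\E\bigg[\frac{1-\exp\big(-\lambda D_i(1-\alpha_iZ)_+\big)}{\lambda D_i}\bigg]<1 .
\]
By Fatou's lemma, the lower limit of the left-hand side is infinite if $\alpha=\infty$, and otherwise it is at least $\E(1-\alpha Z)_+>1$. This contradiction proves the claim. We conclude that
\[
\opt(\cD_0)-\opt(\cD_\vb)\ge e^{-\lambda D}a^2/4\ge D^2/(8T^2).
\]

\paragraph{Second construction: noisy labels.}
Let $t$ be uniform on $[-\sqrt3,\sqrt3]$, with density $c_*=1/(2\sqrt3)$, and let $I=[D-\nu,D+\nu]$. Under $\cD_0$, the label is a uniform sign when $t\in I$, and it equals $\sgn(t)$ otherwise. Let $\chi=y\,\ind(t\in I)$.

Write $\clip_a$ for truncation to $[-a,a]$. The function $\clip_1$ is not a polynomial, so it lies outside the closed subspace of Gaussian $L^1$ formed by the polynomials of degree at most $n$. By the Hahn--Banach theorem there is an $f$ with $|f|\le1$, with the required vanishing moments, and with
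\[
\beta:=\E[f(Z)\,\clip_1(Z)]>0.
\]
Since $\E_{\cD_0}[\chi\mid t]=0$, the distribution $\cD_\vb$ has the same marginal as $\cD_0$. This marginal is isotropic and log-concave.

Let $H(\xi)=\PP_{\cD_0}(y(t+\xi)>D)$. We claim that
\begin{equation}\label{eq:flat}
H(\xi)+H(-\xi)\le2H(0)\quad\text{for all }\xi,\qquad\text{with equality for }|\xi|\le D.
\end{equation}
Let $\mu_\pm\le c_*$ be the densities of the measures $\PP_{\cD_0}(t\in\cdot\,,\ y=\pm1)$. The derivative of $H(\xi)+H(-\xi)$ is, almost everywhere,
\[
\big[\mu_+(D-\xi)-\mu_+(D+\xi)\big]+\big[\mu_-(-D+\xi)-\mu_-(-D-\xi)\big].
\]
For $0<\xi<D$ both brackets vanish, because $I$ is centered at $D$. For $D<\xi<1$ both subtracted terms equal $c_*$, so the derivative is nonpositive. For $\xi\ge1$, the event defining $H(\xi)$ excludes every $t\in(-1,0)$, so $H(\xi)+H(-\xi)\le2-c_*\le2-4D\le2H(0)$. This proves \eqref{eq:flat}. Since $\bb^\top\zb$ is symmetric and independent of $(t,y)$, it follows from \eqref{eq:hbounds} and \eqref{eq:flat} that $\opt(\cD_0)\ge1-H(0)$.

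Under $\cD_\vb$, take $\bb=\nu\vb$ and put $s=\vb^\top\zb$. The probability $\PP_{\cD_\vb}(y(t+\xi)>\rho\mid s)$ is $1$-Lipschitz in each of $\xi$ and $\rho$. So replacing $\rho=h((1,\bb))$ by $D$, and $\xi=\nu s$ by $\bar\xi=\clip_D(\nu s)$, changes the accuracy by at most
\[
D\nu^2+\E(|\nu s|-D)_+\le2\nu^2/D.
\]
Since $|\bar\xi|\le D$, a point with $t\in I$ satisfies $y(t+\bar\xi)>D$ exactly when $y=1$ and $t>D-\bar\xi$. Thus
\[
\PP_{\cD_\vb}\big(y(t+\bar\xi)>D\mid s\big)=H(\bar\xi)+\frac{c_*\nu}2\,f(s)\big(1+\clip_1(s)\big).
\]
By \eqref{eq:flat}, its expectation over $s$ is $H(0)+c_*\beta\nu/2$. Since $\nu\le\gamma D$, we obtain
\[
\opt(\cD_0)-\opt(\cD_\vb)\ge c_*\beta\nu/2-2\gamma\nu\ge c_*\beta\nu/4 .
\]
This completes the proof of Theorem~\ref{thm:sq}. \qed

\subsection{Proof of Proposition~\ref{prop:np}}

For every constant $B$, the following problem is NP-hard \citep{bglr}. Given nonempty sets $S_1,\dots,S_m\subseteq\{1,\dots,n\}$ and an integer $k\ge1$, distinguish the case that they have a hitting set of size at most $k$ from the case that every hitting set has size greater than $Bk$. We may assume that $Bk<n$ and that $n$ is large.

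\paragraph{The distribution.}
Index the coordinates of $\R^{1+n}$ by $0,\dots,n$. Form a list of $N=n+nm$ vectors. It contains $\ab_i=(1/(2n),-\eb_i)$ for each $i$, and $n$ copies of $(-1/2,\mathbf 1_{S_j})$ for each $j$. Put
\[
\bm\Gamma=\mathrm{diag}(N^{-8},N^4,\dots,N^4),\qquad r=kN^{-11}.
\]
The distribution $\cD$ has two components. With probability $N^{-10}$, draw a uniform sign $y$, a uniform vector $\ab$ from the list and a standard Gaussian vector $\gb$, and set $\xb=y\bm\Gamma(\ab+N^{-3}\gb)$. Otherwise, draw $\xb\sim\mathcal N(\mathbf 0,\bm\Sigma)$ and set $y=\sgn(x_0)$.

The first component adds a matrix of norm at most $2/N$ to the covariance. So we can choose $\bm\Sigma$, within $O(1/N)$ of $\Ib$ in operator norm, to make $\cD_x$ isotropic. The first component is also a mixture of Gaussians with covariance $N^{-6}\bm\Gamma^2$. By eigenvalue interlacing, its planar densities are at most $(N^{-6}N^{-8}N^4)^{-1}=N^{10}$, so it adds at most $1$ to the planar densities of $\cD_x$. The second component has bounded planar densities and supplies the lower bound on the unit disk. The distribution can be sampled efficiently to any polynomial number of bits.

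\paragraph{A small hitting set gives small robust error.}
Let $J$ be a hitting set with $|J|\le k$, and let $\wb=(1,N^{-12}\mathbf 1_J)$. The angle between $\wb$ and the $x_0$-axis is at most $N^{-11}\le r$, so $\wb$ has robust error $O(r)$ on the second component. On the first component,
\[
y\wb^\top\xb=N^{-8}(1,\mathbf 1_J)^\top(\ab+N^{-3}\gb).
\]
Unless $\ab=\ab_i$ for some $i\in J$, we have $(1,\mathbf 1_J)^\top\ab\ge1/(2n)\ge1/N$. By Chebyshev's inequality, $|N^{-3}(1,\mathbf 1_J)^\top\gb|\le1/(2N)$ except with probability $1/N$. When both bounds hold, $y\wb^\top\xb\ge N^{-9}/2>r\|\wb\|$. So the first component contributes at most $(k+1)N^{-11}\le2r$ to the robust error. Hence $\opt\le Ar$ for an absolute constant $A$.

\paragraph{Small error gives a small hitting set.}
Suppose that $\err_\cD(\wb)<Br/2$. Then $w_0>0$, since otherwise the second component would contribute error at least $1/2-o(1)$. Let $\vb=\bm\Gamma\wb$. Each listed vector $\ab$ with $\vb^\top\ab\le0$ contributes at least $N^{-11}/2$ to the error, so there are fewer than $Bk<n$ such vectors. As the vector of each set is listed $n$ times, we get $\sum_{i\in S_j}v_i>v_0/2$ for every $j$. So every $S_j$ contains an $i$ with $v_i>v_0/(2n)$, that is, with $\vb^\top\ab_i<0$. Therefore $\{i:\vb^\top\ab_i<0\}$ is a hitting set of size less than $Bk$.

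Finally, suppose that an algorithm achieves robust error $\alpha\,\opt$ for a constant $\alpha$, and take $B>2\alpha A$. Run it on $\cD$, and check whether one of the listed halfspaces yields a hitting set of size less than $Bk$. This decides the gap problem in randomized polynomial time. \qed

\begin{thebibliography}{99}

\bibitem[Arora et~al.(1997)]{abss}
S.~Arora, L.~Babai, J.~Stern and Z.~Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. \emph{Journal of Computer and System Sciences}, 1997.

\bibitem[Awasthi et~al.(2017)]{abl}
P.~Awasthi, M.-F.~Balcan and P.~M.~Long. The power of localization for efficiently learning linear separators with noise. \emph{Journal of the ACM}, 2017.

\bibitem[Bellare et~al.(1993)]{bglr}
M.~Bellare, S.~Goldwasser, C.~Lund and A.~Russell. Efficient probabilistically checkable proofs and applications to approximation. In \emph{STOC}, 1993.

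\bibitem[Carmon et~al.(2019)]{carmon}
Y.~Carmon, A.~Raghunathan, L.~Schmidt, P.~Liang and J.~C.~Duchi. Unlabeled data improves adversarial robustness. In \emph{NeurIPS}, 2019.

\bibitem[Diakonikolas et~al.(2017)]{dks}
I.~Diakonikolas, D.~M.~Kane and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{FOCS}, 2017.

\bibitem[Diakonikolas et~al.(2020a)]{dkm}
I.~Diakonikolas, D.~M.~Kane and P.~Manurangsi. The complexity of adversarially robust proper learning of halfspaces with agnostic noise. In \emph{NeurIPS}, 2020.

\bibitem[Diakonikolas et~al.(2020b)]{dktz}
I.~Diakonikolas, V.~Kontonis, C.~Tzamos and N.~Zarifis. Non-convex SGD learns halfspaces with adversarial label noise. In \emph{NeurIPS}, 2020.

\bibitem[Diakonikolas et~al.(2021)]{dkpz}
I.~Diakonikolas, D.~M.~Kane, T.~Pittas and N.~Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. In \emph{COLT}, 2021.

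\bibitem[Goodfellow et~al.(2015)]{goodfellow}
I.~Goodfellow, J.~Shlens and C.~Szegedy. Explaining and harnessing adversarial examples. In \emph{ICLR}, 2015.

\bibitem[H\"offgen et~al.(1995)]{hsv}
K.-U.~H\"offgen, H.-U.~Simon and K.~S.~Van Horn. Robust trainability of single neurons. \emph{Journal of Computer and System Sciences}, 1995.

\bibitem[Lange and Vasilyan(2025)]{lv}
J.~Lange and A.~Vasilyan. Robust learning of halfspaces under log-concave marginals. arXiv:2505.13708, 2025.

\bibitem[Lange et~al.(2026)]{lmv}
J.~Lange, C.~Marcussen and A.~Vasilyan. Geometrically constrained learning I: Agnostically learning adversarially robust classifiers. arXiv:2611.27852, 2026.

\bibitem[Lov\'asz and Vempala(2007)]{lovasz}
L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 2007.

\bibitem[Madry et~al.(2018)]{madry}
A.~Madry, A.~Makelov, L.~Schmidt, D.~Tsipras and A.~Vladu. Towards deep learning models resistant to adversarial attacks. In \emph{ICLR}, 2018.

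\bibitem[Montasser et~al.(2020)]{montasser}
O.~Montasser, S.~Goel, I.~Diakonikolas and N.~Srebro. Efficiently learning adversarially robust halfspaces with noise. In \emph{ICML}, 2020.

\bibitem[Novikoff(1962)]{novikoff}
A.~Novikoff. On convergence proofs on perceptrons. In \emph{Symposium on the Mathematical Theory of Automata}, 1962.

\bibitem[Szegedy et~al.(2014)]{szegedy}
C.~Szegedy, W.~Zaremba, I.~Sutskever, J.~Bruna, D.~Erhan, I.~Goodfellow and R.~Fergus. Intriguing properties of neural networks. In \emph{ICLR}, 2014.

\bibitem[Uesato et~al.(2019)]{uesato}
J.~Uesato, J.-B.~Alayrac, P.-S.~Huang, R.~Stanforth, A.~Fawzi and P.~Kohli. Are labels required for improving adversarial robustness? In \emph{NeurIPS}, 2019.

\bibitem[Zheng(2026)]{zheng}
Z.~Zheng. Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344, 2026.

\bibitem[Zou et~al.(2021)]{zou}
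D.~Zou, S.~Frei and Q.~Gu. Provable robustness of adversarial training for learning halfspaces with noise. In \emph{ICML}, 2021. arXiv:2104.09437.

\end{thebibliography}

\end{document}
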